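# Dummy buses and exactness of convex relaxations for the OPF problem

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Regional decompositions of the Optimal Power Flow (OPF) problem often cut each tie-line at a dummy bus. This leaves the circuit unchanged but alters its semidefinite relaxation. We determine the effect for networks of series impedances with a convex cost, polyhedral limits and a strictly feasible relaxation. When the regions form a tree, cutting a tie-line adds exactly two generators to its feasible cone, both of them short circuits. As a result, a midpoint cut can turn an exact relaxation into one with a 100% gap, which one further consistency constraint removes. For meshed networks with an exact relaxation and nonzero voltages at the dummy buses, we give a necessary and sufficient condition for exactness to survive. The dummy buses change one real weight per line in the dual certificate, according to an explicit rule whose limit under repeated cutting has a closed form.**

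## I. Introduction

The semidefinite relaxation of the OPF problem [2], [3] is often exact, and it then certifies a globally optimal dispatch. When a network is shared among several operators, it is natural to solve this relaxation region by region. Devane and Lestas [1] do so for regions connected over a tree. Following the dummy-bus approach of [4], they cut every tie-line at its midpoint and require the two sides to agree on real power, reactive power and voltage magnitude there. The fixed points of their algorithm solve the resulting convex problem, and no accuracy is lost if its regional solutions have rank one.

In this paper we ask whether exactness of the original relaxation is enough to ensure this. More generally, we ask how the relaxation depends on the points at which buses are drawn along a line.

The closest earlier work is that of Molzahn, Baghsorkhi and Hiskens [5], [6]. They exhibit a three-bus loop whose relaxation has a 22% gap, although the equivalent two-bus system, obtained by eliminating a zero-injection bus, has none. Inexactness on small radial networks is studied in [7], [8], and exactness under load over-satisfaction in [9], [10]. The decompositions in [11], [12] share blocks of the voltage matrix and do not weaken the relaxation. We know of no earlier criterion for when a dummy bus destroys exactness.

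Our results assume a convex cost, polyhedral limits and strict feasibility. For a tie-line in a tree of regions, we compute the relaxed feasible set after any number of cuts (Theorem 1). Only the two outermost cuts matter, and in the limit their effect is precisely a form of load over-satisfaction (Theorem 2). For meshed networks with an exact relaxation, we decide whether exactness survives any insertion of series buses at which the optimal voltage is nonzero (Theorem 3). If the dual solution set is bounded and no line has its terminals in antiphase, we also decide whether it survives all ways of cutting the lines (Theorem 4). On a ring, the number of cuts needed to destroy exactness can be arbitrarily large (Theorem 5).

Section II sets up the relaxations and derives an identity for the prices along a line. Section III contains the main results and an example, and Section IV concludes.

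## II. Formulation of the problem

### A. The OPF problem and its relaxation

Consider a connected network without parallel lines. Line $e=ab$ has series impedance $z=r+ix\neq0$ and admittance $y=1/z$, and any shunts are attached to the buses. For a voltage vector $V$ and $W=VV^*$, the squared voltage magnitudes and the powers entering the lines are

$$v_k=W_{kk},\qquad S_{ab}=\bar y\,(W_{aa}-W_{ab}). \tag{1}$$

Let $\xi$ collect all the $v_k$, $S_{ab}$ and $S_{ba}$, and let $\mathcal K$ be the cone of vectors $\xi$ that (1) produces from Hermitian matrices $W\succeq0$. The relaxed OPF problem is

$$p=\min\{f(\xi):\ \xi\in\mathcal X\cap\mathcal K\}. \tag{2}$$

Here $f$ is a finite convex function. The polyhedron $\mathcal X$ encodes the loads and operating limits, including positive lower and finite upper bounds on each $v_k$. This covers the costs and constraints of [1]. The relaxation is *exact* if some optimal $W$ has rank one. The following is assumed throughout.

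*Assumption 1:* Some $\xi^0\in\mathcal X$ arises from a positive definite $W$.

### B. Dummy buses and regional decomposition

A *subdivision* $T$ assigns to each line a sequence $t_0=0,t_1,\dots,t_n,t_{n+1}=1$ with $h_l=t_{l+1}-t_l\ne0$. The line is replaced by segments of impedances $h_0z,\dots,h_nz$ in series. We call $T$ *real* if $0<t_1<\dots<t_n<1$ on every line, which corresponds to cutting a homogeneous line. Complex $t_l$ describe arbitrary series connections, such as a line followed by a capacitor.

At each of the $n$ dummy buses the net power injection $S_l$ must vanish, and nothing else is imposed. The quantities $S_{ab}$ and $S_{ba}$ now denote the powers entering the two end segments. Let $\mathcal K_T$ be the cone of vectors $\xi$ obtained from positive semidefinite matrices on all the buses that satisfy these constraints, and put

$$p_T=\inf\{f(\xi):\ \xi\in\mathcal X\cap\mathcal K_T\}.$$

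The interpolated voltages $(1-t_l)V_a+t_lV_b$ inject no current at the dummy buses. Hence $\mathcal K\subseteq\mathcal K_T$, and refining $T$ can only enlarge $\mathcal K_T$. We call $T$ *harmless* if $p_T=p$.

We shall use the following case of the completion theorem of [13].

**(G)** Two positive semidefinite matrices that agree on the intersection of their index sets have a common positive semidefinite extension. The same holds for positive definite matrices.

Suppose the regions form a tree. By (G), regional matrices that agree on the voltage magnitudes at the dummy buses can be joined into one matrix. The decomposed problem [1, (4)], written in Hermitian form, therefore has value $p_T$, where $T$ cuts each tie-line at $t_1=1/2$.

Fix a solution $\xi^*$ of (2). Let $\mathcal D$ be the set of dual solutions, that is, of linear functionals

$$\Lambda(\xi)=\sum_k\nu_kv_k+\sum_{ab}\operatorname{Re}\big(\bar\lambda_{ab}S_{ab}+\bar\lambda_{ba}S_{ba}\big)$$

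that lie in $\partial f(\xi^*)+N_{\mathcal X}(\xi^*)$, are nonnegative on $\mathcal K$, and vanish at $\xi^*$. Here $N_{\mathcal X}$ is the normal cone. If the costs and limits involve only bus quantities, as in [1], then $\lambda_{ab}$ is the nodal price $\lambda^P_a+i\lambda^Q_a$.

*Lemma 1:*

(i) $T$ is harmless if and only if some $\Lambda\in\mathcal D$ is nonnegative on $\mathcal K_T$.

(ii) $\Lambda$ is nonnegative on $\mathcal K_T$ if and only if there are prices $\lambda_l$ at the dummy buses for which $\Lambda+\sum_l\operatorname{Re}(\bar\lambda_lS_l)$ is a positive semidefinite form in the voltages.

*Proof:* We first show that $\xi^0$ arises from a positive definite matrix on the subdivided network. Take $W\succ0$ from Assumption 1. For a subdivided line $ab$, let $A$ be the matrix on its $n+2$ buses obtained from $W$ by interpolation. Its $2\times2$ blocks on the segments are positive definite, so (G) gives a matrix $A'\succ0$ with the same blocks.

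The matrix $(1-\epsilon)A+\epsilon A'$ is positive definite and has the same segment flows as $A$. Its $ab$ entry differs from $W_{ab}$ by $O(\epsilon)$, and this entry no longer enters any flow. For small $\epsilon$ we can make the same changes in $W$, on all subdivided lines, while keeping $W\succ0$. Joining the matrices by (G) proves the claim.

Thus $\mathcal X$ meets the relative interior of $\mathcal K_T$. Since $\mathcal X$ is polyhedral, the subdifferential sum rule [14, Theorem 23.8] shows that $\xi^*$ is optimal over $\mathcal K_T$ if and only if $0\in\partial f(\xi^*)+N_{\mathcal X}(\xi^*)+N_{\mathcal K_T}(\xi^*)$. This is (i). Part (ii) is conic duality, since the subspace defined by $S_l=0$ contains a positive definite matrix. ■

### C. Prices along a line

Fix a line $ab$, prices $\lambda_{ab},\lambda_{ba}$, and reference voltages $U_a,U_b$. Put $\mu_a=\lambda_{ab}y$ and $\mu_b=\lambda_{ba}y$, and define real numbers $\alpha_a,\alpha_b,c,J$ by

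$$\alpha_a=|U_a|^2\operatorname{Re}\mu_a,\qquad \alpha_b=|U_b|^2\operatorname{Re}\mu_b,\qquad c+iJ=\tfrac12(\bar\mu_a+\mu_b)U_a\bar U_b .$$

Direct expansion gives

$$c^2+J^2-\alpha_a\alpha_b=\delta^2,\qquad \delta=\tfrac12|yU_aU_b|\,|\lambda_{ab}-\lambda_{ba}|. \tag{3}$$

We also introduce

$$U(t)=(1-t)U_a+tU_b,\qquad \psi(t)=(1-t)\mu_a\bar U_a+t\mu_b\bar U_b,$$

$$B(s,t)=\tfrac12\big(\psi(s)U(t)+\psi(t)U(s)\big),\qquad c_l=\operatorname{Re}\frac{B(t_l,t_{l+1})}{h_l}.$$

For real $s$ and $t$ we write

$$\alpha(s,t)=\operatorname{Re}B(s,t)=(1-s)(1-t)\alpha_a+(s+t-2st)c+st\,\alpha_b$$

and $\alpha(t)=\alpha(t,t)$. Finally, for a real weight $w$, let

$$E_w(u,u')=w|u-u'|^2+2J\operatorname{Im}(u\bar u').$$

The next lemma uses the classical ground-state substitution, in which each voltage is divided by its reference value.

*Lemma 2:* Suppose $U(t_l)\neq0$ for $0\le l\le n+1$, and write $V_l=U(t_l)u_l$. With the dummy prices given by $\lambda_ly=\psi(t_l)/\overline{U(t_l)}$,

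$$\begin{aligned}
&\operatorname{Re}\big(\bar\lambda_{ab}S_{ab}+\bar\lambda_{ba}S_{ba}\big)+\sum_{l=1}^n\operatorname{Re}(\bar\lambda_lS_l)\\
&\qquad=\sum_{l=0}^nE_{c_l}(u_l,u_{l+1})+(\alpha_a-c)|u_a|^2+(\alpha_b-c)|u_b|^2 .
\end{aligned}\tag{4}$$

No other dummy prices make the left side stationary, with respect to the dummy voltages, at $V_l=U(t_l)$.

*Proof:* Write $\mu_l=\lambda_ly$, with $\mu_0=\mu_a$ and $\mu_{n+1}=\mu_b$. For any dummy prices, the left side of (4) equals

$$\sum_{l=0}^n\operatorname{Re}\frac{(\mu_l\bar V_l-\mu_{l+1}\bar V_{l+1})(V_l-V_{l+1})}{h_l}. \tag{5}$$

The difference quotients of $U(t_l)$ are the same on all segments. Stationarity of (5) therefore says that those of $\mu_l\overline{U(t_l)}$ are also the same on all segments. This forces $\mu_l\overline{U(t_l)}=\psi(t_l)$.

Now consider a segment from $s$ to $t=s+h$. Since $\psi$ and $U$ are affine, $(\psi(t)U(s)-\psi(s)U(t))/(2h)$ does not depend on the segment, and its imaginary part is $J$. The corresponding term of (5) is thus

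$$E_{c_l}(u_l,u_{l+1})+\operatorname{Re}\frac{B(s,s)-B(s,t)}{h}|u_l|^2+\operatorname{Re}\frac{B(t,t)-B(s,t)}{h}|u_{l+1}|^2 .$$

The two quotients equal $-\frac12(\psi U)'(s)$ and $\frac12(\psi U)'(t)$. They cancel at the dummy buses and leave the terminal terms in (4). ■

Identities between Hermitian forms, such as (4), extend linearly from $VV^*$ to every $W$.

## III. Exactness analysis

### A. Tie-lines in a tree of regions

For a single line, let $\mathcal C$ and $\mathcal C_T$ denote the cones $\mathcal K$ and $\mathcal K_T$ of vectors $(v_a,v_b,S_{ab},S_{ba})$. For real $T$, both lie in the five-dimensional space $\mathcal H$ defined by $S_{ab}+S_{ba}\in\mathbb R\bar y$, because the loss in each segment is a real multiple of $\bar y$.

*Theorem 1:* For every real subdivision with $n\geq1$,

$$\mathcal C_T=\mathcal C+\mathbb R_+\Big(1,0,\frac{\bar y}{t_1},0\Big)+\mathbb R_+\Big(0,1,0,\frac{\bar y}{1-t_n}\Big). \tag{6}$$

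*Proof:* Setting $V_a=1$ and all other voltages to zero gives the first ray, with zero power at every dummy bus. The second ray is symmetric. Hence $\mathcal C_T$ contains the right side of (6).

That side is closed, since $v_a+v_b=1$ cuts out a compact base of it. It therefore suffices to show that any functional $\Lambda$ that is nonnegative on it is nonnegative on $\mathcal C_T$. Put

$$m_k=\operatorname{Re}\mu_k,\qquad q_k=m_k+\nu_k,\qquad \omega=\tfrac12(\bar\mu_a+\mu_b)=\tfrac12(m_a+m_b)+i\eta .$$

The hypothesis on $\Lambda$ reads

$$q_a,q_b\ge0,\quad q_aq_b\ge|\omega|^2,\quad m_a+t_1\nu_a\ge0,\quad m_b+(1-t_n)\nu_b\ge0. \tag{7}$$

By increasing $\nu_a,\nu_b$ slightly and passing to the limit afterwards, we may suppose $q_aq_b>|\omega|^2$. On $\mathcal H$, the functional depends on $\operatorname{Im}\mu_a$ and $\operatorname{Im}\mu_b$ only through $\eta$, and does so affinely. It is thus a convex combination of two functionals that differ from it only in $\eta$ and have $q_aq_b=|\omega|^2$ with $\eta\neq0$. These still satisfy (7), so it is enough to treat them.

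For such a functional take $U_a=q_a^{-1/2}$ and $U_b=q_b^{-1/2}\omega/|\omega|$. Their ratio is not real, so $U(t)\ne0$ on $[0,1]$. We have $c=1$ and $J=0$, and the terminal terms of (4) cancel $\nu_av_a+\nu_bv_b$. On $\mathcal C_T$, therefore, $\Lambda$ is given by the form $\sum_lc_l|u_l-u_{l+1}|^2$.

It remains to check that every $c_l\geq0$. By (7), $\alpha(0,t_1)=|U_a|^2(m_a+t_1\nu_a)\ge0$, and similarly $\alpha(t_n,1)\ge0$. Also $\alpha(0,1)=c\geq0$. Since $\alpha$ is symmetric and affine in each argument, $\alpha(0,t)$ and $\alpha(1,t)$ are nonnegative for $t\in[t_1,t_n]$. Hence so is $\alpha(s,t)$ for all $s\in[0,1]$. This covers every segment but the last, for which we already have $\alpha(t_n,1)\geq0$. ■

*Remark 1:* The two rays are short circuits to ground at a dummy bus, each fed from one end. The relaxation can thus mix the healthy line with a faulted one.

For a single zero-injection bus $d$, in any network, this has a simple explanation. Write $W$ as a Gram matrix of vectors $V_k$. Zero power means only that $V_d$ is orthogonal to the injected current $I_d$. Projecting all voltages onto $I_d^\perp$ and onto the span of $I_d$ splits $W$ into a part with $I_d=0$ and a part with $V_d=0$. This is an instance of the rank-one decomposition in [15]. Theorem 1 shows that on an isolated line, further cuts produce nothing beyond such faults.

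Let $\mathcal K^+$ be obtained from $\mathcal K$ by allowing arbitrary nonnegative multiples of $\bar y$ to be added to $S_{ab}$ and to $S_{ba}$ on each tie-line, and let $p^+$ be the corresponding infimum of $f$ on $\mathcal X$. Since $\bar y=z/|z|^2$, this is load over-satisfaction at the tie-line terminals, with real and reactive power in the ratio $r:x$.

*Theorem 2:* Suppose the regions form a tree, and let $T$ range over real subdivisions of the tie-lines.

(i) We have $p^+\le p_T\le p$. If every tie-line is cut at $\tau$ and $1-\tau$, then $p_T\to p^+$ as $\tau\downarrow0$.

(ii) If some $\Lambda\in\mathcal D$ has $r\operatorname{Re}\lambda+x\operatorname{Im}\lambda\ge0$ at both ends of every tie-line, then every $T$ is harmless.

(iii) If the midpoint decomposition also requires equal squared current magnitudes in the two halves of each tie-line, then its feasible set is exactly $\mathcal X\cap\mathcal K$.

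*Proof:* By (G), $\xi\in\mathcal K_T$ if and only if the data of each region lie in that region's cone and the data of each tie-line lie in its cone $\mathcal C_T$.

(i) The first ray in (6) is the sum of $(1,0,\bar y,0)\in\mathcal C$ and an extra load, and likewise for the second. So $\mathcal K_T\subseteq\mathcal K^+$, which gives the inequalities.

For the limit, take $\xi\in\mathcal X\cap\mathcal K^+$ and put $\xi^\epsilon=(1-\epsilon)\xi+\epsilon\xi^0$. An extra load can be written as

$$(0,0,\bar y,0)=\tau(1,0,\bar y/\tau,0)-\tau(1,0,0,0).$$

The tie-line data of $\xi$ thus lie within $O(\tau)$ of $\mathcal C_{\{\tau,1-\tau\}}$ in $\mathcal H$.

By Theorem 1, this cone equals $\mathcal C_{\{\tau,1/2,1-\tau\}}$, so it contains $\mathcal C_{\{1/2\}}$. The latter spans $\mathcal H$, because $\mathcal C$ has dimension four and the rays in (6) are outside its span. By the proof of Lemma 1, it contains the tie-line data of $\xi^0$ in its interior relative to $\mathcal H$. For small $\tau$, the term $\epsilon\xi^0$ therefore absorbs the error, and $\xi^\epsilon\in\mathcal K_T$. Let $\tau\downarrow0$ and then $\epsilon\downarrow0$.

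(ii) Such a $\Lambda$ is nonnegative on $\mathcal K^+$, so Lemma 1 applies.

(iii) Each half is described by the Gram matrix of the dummy voltage $V_d$ and the current $I$ directed from $a$ to $b$. The four consistency constraints say that these two matrices coincide. Then $V_a=V_d+zI/2$ and $V_b=V_d-zI/2$ reproduce the terminal data on the uncut line. Conversely, interpolation satisfies all four constraints. ■

*Remark 2:* The squared current is linear in the regional matrix. The repair in (iii) thus needs one more price per tie-line, and no information about the interior of a region.

### B. Meshed networks

We now allow any topology and any lines to be subdivided.

*Assumption 2:* Problem (2) has an optimal matrix $UU^*$ of rank one.

We take $\xi^*$ to be the corresponding solution and use $U$ as the reference voltage. Each $\Lambda\in\mathcal D$ then determines $c$, $J$ and the segment weights $c_l$ on every line. On a given line, define

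$$w*w'=\begin{cases}\dfrac{ww'-J^2}{w+w'}&\text{if }w+w'>0,\\[2mm] 0&\text{if }w=w'=J=0,\\ -\infty&\text{otherwise.}\end{cases}$$

Let $c(T)=c_0*c_1*\dots*c_n$, evaluated from left to right, with $-\infty$ absorbing. On an uncut line $c(T)=c$. Our main result is the following.

*Theorem 3:* Let Assumption 2 hold, and let $T$ be a real or complex subdivision with $U(t_l)\neq0$ at every dummy bus. Then $T$ is harmless if and only if, for some $\Lambda\in\mathcal D$, every $c_e(T)$ is finite and

$$\sum_{e=ab}\Big(c_e(T)\,|u_a-u_b|^2+2J_e\operatorname{Im}(u_a\bar u_b)\Big)\ge0 \tag{8}$$

for all complex vectors $u$ on the original buses. Moreover, on each line:

(i) Refining $T$ does not increase $c(T)$.

(ii) If $J\neq0$, put $\Theta=\sum_l\arg(c_l+i|J|)$, with each argument in $(0,\pi)$. Then $c(T)=|J|\cot\Theta$ if $\Theta<\pi$, and $c(T)=-\infty$ otherwise.

(iii) For a single real cut at $\tau$ with $\alpha(\tau)>0$,

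$$c(T)=c-\frac{\tau(1-\tau)\,|yU_aU_b|^2\,|\lambda_{ab}-\lambda_{ba}|^2}{4\,\alpha(\tau)}. \tag{9}$$

*Proof:* Let $\Lambda\in\mathcal D$. Applying (4) without cuts gives

$$\Lambda=\sum_eE_{c_e}(u_a,u_b)+\sum_kd_k|u_k|^2$$

with real $d_k$. This form is positive semidefinite and vanishes at $u=\mathbf 1$, so it is stationary there. The first sum has zero derivative in real directions, whence every $d_k=0$.

The terminal terms in (4) do not depend on $T$. With the prices of Lemma 2 we therefore have

$$\Lambda+\sum_l\operatorname{Re}(\bar\lambda_lS_l)=\sum_e\sum_lE_{c_{e,l}}(u_l,u_{l+1}). \tag{10}$$

If this form is positive semidefinite, then $\Lambda\geq0$ on $\mathcal K_T$. Conversely, suppose $\Lambda\ge0$ on $\mathcal K_T$. Lemma 1 gives dummy prices that make the left side of (10) positive semidefinite. That form vanishes at the interpolated voltages $U(t_l)$, so it is stationary there, and its prices are those of Lemma 2. Hence $T$ is harmless if and only if (10) is positive semidefinite for some $\Lambda\in\mathcal D$.

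We now eliminate the dummy variables. For two consecutive segments,

$$E_w(u,\zeta)+E_{w'}(\zeta,u')=(w+w')|\zeta|^2-2\operatorname{Re}(\bar\zeta g)+w|u|^2+w'|u'|^2,$$

where $g=(w+iJ)u+(w'-iJ)u'$. If $w+w'>0$, the minimum over $\zeta$ is $E_{w*w'}(u,u')$, and

$$w*w'+iJ=\frac{(w+iJ)(w'+iJ)}{w+w'}. \tag{11}$$

If $w=w'=J=0$, the expression vanishes. In all other cases it is unbounded below whenever $u\ne u'$.

Thus, when $c(T)$ is finite, minimizing over the dummy variables of a line gives $E_{c(T)}(u_a,u_b)$. When $c(T)=-\infty$, the infimum is $-\infty$ for some terminal values. This proves the criterion (8).

For (i), interpolate the voltages at the new buses. By (4), the form of the finer subdivision then reduces to that of the coarser one, so its infimum is no larger.

For (ii), equation (11) shows that the arguments add. Moreover, $w+w'>0$ holds exactly when the arguments of $w+i|J|$ and $w'+i|J|$ sum to less than $\pi$.

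For (iii), we compute

$$c_0+c_1=\frac{\alpha(\tau)}{\tau(1-\tau)},\qquad c_0c_1=c\,(c_0+c_1)+\alpha_a\alpha_b-c^2, \tag{12}$$

and apply (3). ■

*Remark 3:* Equation (9) shows that a cut lowers the weight of a line by a multiple of the squared price difference across it.

Limits at the dummy buses that are slack at $U$ cannot make a harmful subdivision harmless. A small step from $U$ toward a cheaper point would still satisfy them.

Parallel lines were excluded only in order to transfer strict feasibility in Lemma 1. Theorem 3 holds for them too, provided the subdivided relaxation has a positive definite feasible matrix.

For tie-lines the criterion becomes local.

*Corollary 1:* Under the hypotheses of Theorem 3, suppose the regions form a tree. The midpoint decomposition of [1] is harmless if and only if some $\Lambda\in\mathcal D$ satisfies, at both ends $a$ of every tie-line $ab$,

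$$2|U_a|\operatorname{Re}(\lambda_{ab}y)+|U_b|\,\big|\overline{\lambda_{ab}y}+\lambda_{ba}y\big|\ge0. \tag{13}$$

*Proof:* Let $\chi$ be the indicator of one side of a tie-line. Stationarity of the uncut form at $\mathbf 1$ in the direction $i\chi$ gives $J=0$, and evaluating the form at $\chi$ gives $c\ge0$. Hence $c=\frac12|\bar\mu_a+\mu_b||U_aU_b|$, and (13) says that the weights $\alpha_a+c$ and $\alpha_b+c$ of the two halves are nonnegative.

This is necessary, as is seen by evaluating (10) at the indicator of one side of a half. It is sufficient because each region's part of (10) is positive semidefinite. Indeed, any $u$ on a region can be extended by constants across its tie-lines, and the uncut form then reduces to that region's part. ■

When $U_a=U_b$, condition (13) reads $3m_a+m_b\ge0$ with $m_k=\operatorname{Re}\mu_k$. The uncut line requires only $m_a+m_b\geq0$.

We next determine when exactness is independent of where the lines are cut. If $\alpha>0$ on $(0,1)$, put $\rho=\int_0^1dt/\alpha(t)\in(0,\infty]$. Define

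$$c^\infty=\begin{cases}J\cot(J\rho)&\text{if }\alpha>0\text{ on }(0,1),\ J\ne0\text{ and }|J|\rho<\pi,\\ 1/\rho&\text{if }\alpha>0\text{ on }(0,1)\text{ and }J=0,\\ 0&\text{if }\alpha\equiv0\text{ and }J=0,\\ -\infty&\text{otherwise.}\end{cases}$$

As $\alpha$ is a quadratic polynomial, $\rho$ is an elementary function of the terminal prices and voltages.

*Theorem 4:* Let Assumption 2 hold, with $U(t)\neq0$ on $[0,1]$ for every line. Then $c^\infty$ is the infimum of $c(T)$ over real subdivisions. If some $\Lambda\in\mathcal D$ has every $c_e^\infty$ finite and satisfies (8) with $c_e^\infty$ in place of $c_e(T)$, then every real subdivision is harmless. The converse holds if $\mathcal D$ is bounded, and in particular if the dual solution is unique.

*Proof:* Suppose first that $\alpha(\tau)\le0$ for some $\tau\in(0,1)$. By (12), a cut at $\tau$ gives $c(T)=-\infty$ unless $c_0=c_1=J=0$. In that exceptional case, (12) and (3) give $\delta=0$. Then $\mu_a=\mu_b$ and $\alpha(t)=|U(t)|^2\operatorname{Re}\mu_a$. Since $\alpha(\tau)=0$, we get $\alpha\equiv0$, and every $c(T)$ is zero.

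Suppose next that $\alpha>0$ on $(0,1)$. By Theorem 3(i), it suffices to find the limit of $c(T)$ as $\max_lh_l\to0$. If $J\ne0$, then

$$\Theta=\sum_l\arg\big(\alpha(t_l,t_{l+1})+i|J|h_l\big)\longrightarrow|J|\rho .$$

When $\alpha>0$ on $[0,1]$, this is convergence of Riemann sums. Otherwise $\rho=\infty$. All terms are positive, and those within compact subintervals of $(0,1)$ already give arbitrarily large sums. Theorem 3(ii) now gives the stated value.

If $J=0$, then $c\geq0$. Otherwise (3) would give $c\le-\sqrt{\alpha_a\alpha_b}$, and $\alpha$ would not be positive throughout $(0,1)$. So every $c_l\geq0$, and

$$\frac1{c(T)}=\sum_l\frac{h_l}{\alpha(t_l,t_{l+1})}\longrightarrow\rho$$

by the same argument. This identifies the infimum, and sufficiency follows from Theorem 3.

For the converse, the sets $\{\Lambda\in\mathcal D:\Lambda\ge0\text{ on }\mathcal K_T\}$ are nonempty and compact, and they decrease under refinement. They therefore have a common element, which satisfies (8) for every real $T$. Evaluating (8) at the indicator of a bus $a$ gives $\sum_{e\ni a}c_e(T)\geq0$. Since $c_e(T)\le c_e$, each $c_e(T)$ is bounded below, and we may pass to the limit. ■

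By Theorem 1, two dummy buses on a tie-line do as much harm as any larger set lying between them. No such bound holds on a loop.

*Theorem 5:* For every $n\ge0$ there is an OPF problem on a ring of four buses, with unit voltage magnitudes, positive linear costs of real power, and lines with $r>0$ and $x\geq0$, that has the following properties. Its relaxation is exact, every real subdivision with at most $n$ dummy buses is harmless, and some real subdivision with $n+1$ dummy buses is not.

*Proof:* Label the buses $0,\dots,3$. Impose only $v_k=1$, and charge $3^{-k}$ per unit of real power injected at bus $k$. Assumption 1 holds with $W$ the identity.

For $\phi\in(0,\pi/2)$, give the lines $01,12,23$ admittances of argument $-\phi$, and the line $30$ a positive admittance. Put

$$\gamma=\arctan\big(\tfrac12\tan\phi\big),\qquad U_k=e^{ik\gamma/4}.$$

With the nodal prices $3^{-k}$, each line has $\arg(c+iJ)=3\gamma/4$ and $\alpha_a,\alpha_b,c>0$. Scale the admittances so that $J=1$ on every line, and choose the $\nu_k$ to cancel the terminal terms in (4). The resulting functional $\Lambda$ satisfies (10) and vanishes at $U$.

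Let $\Theta$ be the sum of $\arg(c_l+i)$ over all segments of the subdivided ring. We claim that (10) is positive semidefinite if and only if $\Theta\le\pi$. Regard the ring as a path from bus $0$ to itself, and eliminate the other variables in order using (11). If $\Theta<\pi$, the minimum has the form $E_w(u_0,u_0)=0$. The case $\Theta=\pi$ follows by increasing the weights slightly and taking a limit. If $\Theta>\pi$, then either some step has $w+w'<0$, or a step before the last has $w+w'=0$. In both cases the form is unbounded below.

Let $\Theta_n(\phi)$ be the largest value of $\Theta$ with at most $n$ dummy buses. We may allow coincident cuts, since a segment of zero length contributes the angle zero. The maximum is then over a compact set, so it is attained and is continuous in $\phi$.

On each line, the price $\psi(t)/(y\overline{U(t)})$ is a nonconstant fractional linear function of real $t$, and is therefore injective. Applying (9) to a single segment shows that any further cut strictly increases $\Theta$. Thus $\Theta_{n+1}>\Theta_n$.

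As $\phi\to0$, we have $\Theta_n\le\sum_eJ_e/\min(\alpha_a,\alpha_b,c_e)\to0$. As $\phi\to\pi/2$, we have $\Theta_n\geq\Theta_0=3\gamma\to3\pi/2$. So we can choose $\phi$ with $\Theta_n=\pi$.

Then $\Theta_0\le\pi$, so $\Lambda$ certifies that $UU^*$ is optimal. It is the only dual solution, because the cost fixes the nodal prices and stationarity fixes the $\nu_k$. The result follows from $\Theta_n=\pi<\Theta_{n+1}$ and the proof of Theorem 3. ■

### C. A two-bus example

We finish with an instance in the setting of [1]. It uses the voltage-rise mechanism that also underlies the inexact example in [7].

Two single-bus regions are joined by a tie-line with $z=0.04+0.03i$. Both voltage magnitudes must lie in $[0.95,1.05]$, and both real power outputs in $[0,6]$. Bus 1 has no load and generates at zero cost and unity power factor. Bus 2 has a real load of $2.7$ and generates at unit cost, with reactive output in $[-3,3]$.

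Let $P$ be the output of bus 1 and $\ell$ the squared current. In the branch-flow variables of [10], the uncut relaxation requires

$$v_2=v_1-2rP+|z|^2\ell,\qquad v_1\ell\ge P^2 .$$

Its cost is $2.7-D$, where the delivered power is

$$D=P-r\ell=12.5\,(v_1-v_2)-0.00875\,\ell .$$

The point $v_1=P=1$, $\ell=2$ verifies Assumption 1 and has $D>0$, so every optimum has $v_1>v_2$. If $v_1\ell>P^2$ at an optimum, then lowering $\ell$ at fixed voltages would preserve feasibility and reduce the cost. The relaxation is therefore exact. Moreover, $D\geq2.46$ would imply $\ell\geq2.46^2/1.1025>5.48$ and hence $D<2.453$, a contradiction. Thus $p>0.24$.

With a midpoint cut, the two halves have their own squared currents $\ell_1$ and $\ell_2$. The power through the dummy bus and its squared voltage are

$$S=P-\tfrac12z\ell_1,\qquad v_d=v_1-rP+\tfrac14|z|^2\ell_1 .$$

The constraints become

$$v_2=v_1-2rP+\tfrac14|z|^2(3\ell_1+\ell_2),\qquad v_1\ell_1\ge P^2,\qquad v_d\ell_2\ge|S|^2,$$

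and the delivered power is $D=P-\frac12r(\ell_1+\ell_2)$.

Take $v_1=1.05^2$, $P=5$, $\ell_1=102.5$ and $\ell_2=12.5$. Then $v_2=0.95^2$ and $v_d=0.9665625$, and $|S|^2<11.1<v_d\ell_2$. Bus 2 supplies $1.725$ units of reactive power, and $D=2.7$. Hence $p_T=0$. The decomposed problem reports that the load can be served at no cost, although every physical dispatch costs more than $0.24$. The dummy voltage at this point lies within the normal band.

*Remark 4:* A gap persists even if each region is modeled by the exact convex hull of its physical states. Keep the same $v_1$ and $v_2$, and take $P=2.9$, so that $3\ell_1+\ell_2=51.2$. The quantity $v_d\ell_2-|S|^2$ changes sign between $\ell_2=6.8$ and $\ell_2=7.1$, and at a zero the state of region 2 is physical. There $\ell_1\in[14.7,14.8]\subset[P^2/v_1,\,6P/v_1]$, so the state of region 1 is a convex combination of physical states. The cost is at most $0.236<p$.

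## IV. Conclusions

We have determined how dummy buses affect a strictly feasible semidefinite relaxation of the OPF problem with convex cost and polyhedral limits. In a tree of regions, cutting a tie-line lets the relaxation mix in short circuits. This can destroy exactness, and a consistency constraint on the squared current restores the original relaxation. In a meshed network with an exact relaxation and nonzero dummy voltages, the effect on the dual certificate reduces to one explicit weight per line.

We have kept all shunts at the original buses, and for lines on loops we have decided whether a gap appears without computing its size. Distributed line charging and the size of that gap remain open.
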